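# Limits on Exact Correctness Conditions for the PC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teh, Sadeghi and Soo gave exact correctness conditions for versions of the PC algorithm that orient a v-configuration by inspecting all separating sets of its end nodes. The original PC algorithm uses only the first separating set it finds. We determine how far such conditions can be extended to it. For Gaussian distributions given by a rational covariance matrix, deciding whether PC is correct for every ordering of the variables is $\Pi_2^p$-complete. For minimally Markovian models of degree at most 16, it is coNP-complete. Hardness holds even when the sparsest Markov representation assumption is satisfied and only one v-configuration violates orientation faithfulness. Thus, unless the polynomial hierarchy collapses, no condition decidable in polynomial time with an NP oracle, as theirs are, is exact for PC. For PC-stable we state an exact condition and show that it is $\Delta_2^p$-complete for Gaussian distributions. Using discrete distributions, we also prove unconditionally that neither algorithm has an exact condition involving only the true graph and the separating sets of nearby pairs of nodes.

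**Keywords:** Causal Discovery; Graphical Models; Computational Complexity

## 1 Introduction

Constraint-based causal discovery reconstructs a causal graph, up to Markov equivalence, from the conditional independencies among observed variables. Its best-known method is the PC algorithm (Spirtes and Glymour, 1991), which is correct under faithfulness and, more generally, under restricted faithfulness (Ramsey et al., 2006). Neither assumption is necessary, so one would like to know exactly when the algorithm works.

Teh, Sadeghi and Soo (2024a) developed a framework for such questions and derived necessary and sufficient conditions for three versions of PC. Each version orients $i\sim k\sim j$ by looking at *all* sets that separate $i$ and $j$. The original algorithm instead searches among the current neighbours of $i$ and $j$ and stops at the first separating set. Under restricted faithfulness this makes no difference. Beyond it, what is found depends on which edges have already been deleted, and hence on the ordering of the variables.

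We ask whether the exact conditions can be improved to cover this search, and obtain three results: 1.) the search can be made to evaluate an arbitrary Boolean formula, and to report the answer as the direction of one edge; 2.) consequently, for Gaussian distributions, the exact correctness condition of PC is complete for the second level of the polynomial hierarchy, and that of PC-stable is complete for $\Delta_2^p$; 3.) for discrete distributions on $n$ nodes, the correctness of either algorithm can depend on a single pair of nodes at distance about $n/4$.

The closest earlier work is that of Colombo and Maathuis (2014). They studied the order dependence of PC, noted by Dash and Druzdzel (1999), and introduced PC-stable. Known lower bounds concern other tasks, such as finding a smallest Markovian graph (Chickering et al., 2004) or minimising the number of tests (Franquesa Monés et al., 2026). Jahn et al. (2026) obtain guarantees beyond faithfulness by making PC more conservative. Here the algorithm is fixed and the true graph is given. We know of no earlier hardness result for deciding whether PC finds it.

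Section 2 fixes terminology, and Section 3 presents the construction behind the hardness results. Sections 4 and 5 give the two limits on exact conditions. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graphs and Distributions

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ nodes, with skeleton $\operatorname{sk}(G)$, and let $P$ be the distribution of $(X_i)_{i\in V}$. Degrees and distances refer to the skeleton.

A *v-configuration* $i\sim k\sim j$ is a path whose end nodes are not adjacent. It is a *collider* if $i\to k\leftarrow j$, and a *non-collider* otherwise. Two DAGs are Markov equivalent exactly when they have the same skeleton and colliders (Verma and Pearl, 1990).

A *separator* of $i$ and $j$ is a set $C\subseteq V\setminus\{i,j\}$ with $X_i\perp\!\!\!\perp X_j\mid X_C$. The separators of a v-configuration are those of its end nodes. The graph $\operatorname{sk}(P)$ joins the pairs that have no separator.

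The distribution $P$ is *Markovian* to $G$ if every d-separation of $G$ is a conditional independence of $P$. It is *minimally Markovian* if also $\operatorname{sk}(P)=\operatorname{sk}(G)$. Under the Markov property, every collider has a separator omitting its middle node, and every non-collider has one containing it.

**Definition 1 (Ambiguity).** Let $P$ be minimally Markovian to $G$. A v-configuration is *ambiguous* if some of its separators contain the middle node and some do not.

Restricted faithfulness is the case in which no v-configuration is ambiguous.

### 2.2 The PC Algorithm

**Definition 2 (PC and PC-stable; see Colombo and Maathuis, 2014).** Fix an ordering of $V$, and start from the complete undirected graph.

1. At each *level* $\ell=0,\dots,n-2$, visit the ordered pairs $(i,j)$ lexicographically. If $i$ and $j$ are still adjacent, test the $\ell$-subsets of $N(i)\setminus\{j\}$ lexicographically. At the first separator, delete the edge and *record* that separator.
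2. Mark a v-configuration of the final graph as a collider exactly when its recorded separator omits the middle node.

In PC, $N(i)$ is the current neighbourhood of $i$. In PC-stable, it is the neighbourhood at the start of the level.

Tests are answered by an oracle for $P$. A run *returns* $G$ if its final graph and colliders are those of $G$. It is *correct* if it returns the true graph. In our constructions every run returns some DAG, so the handling of conflicting orientations plays no role.

The following facts are standard.

**Proposition 1 (Runs).** *In every run of PC or PC-stable:*

1. *Each recorded set is an inclusion-minimal separator.*
2. *If $P$ is minimally Markovian to a DAG $G$ of maximum degree $d$, then the final graph is $\operatorname{sk}(G)$, no edge is deleted after level $d$, and each unambiguous v-configuration is marked as in $G$.*

### 2.3 Correctness Conditions in the Literature

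Teh et al. (2024a) consider the following properties of a pair $(P,G)$, each of which includes $\operatorname{sk}(P)=\operatorname{sk}(G)$.

- $\mathcal V_1$: a v-configuration is a collider exactly when none of its separators contains the middle node.
- $\mathcal V_2$: a v-configuration is a non-collider exactly when all its separators contain the middle node.
- $\mathcal V_3$: each collider has a separator omitting the middle node, and each non-collider has one containing it.
- $\mathcal V$: each collider has a separator omitting the middle node, and the separators of each non-collider remain separators when the middle node is added.

For a property $\mathcal A$, the condition $U_{\mathcal A}$ says that all DAGs having $\mathcal A$ with respect to $P$ are Markov equivalent. The exact conditions for their three versions of PC are $\mathcal V_1$, $\mathcal V_2$ and $\mathcal V_3\wedge U_{\mathcal V_3}$. The exact condition for the Me-LoNS algorithm (Teh et al., 2024b) is $\mathcal V\wedge U_{\mathcal V}$.

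The *sparsest Markov representation* (SMR) assumption says that $P$ is Markovian to $G$, and that every Markovian DAG with no more edges is equivalent to $G$ (Raskutti and Uhler, 2018).

We use the classes $\Delta_2^p=\mathrm P^{\mathrm{NP}}$, $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$. Let $P=N(0,\Gamma)$ with $\Gamma$ rational and positive definite. Then $C$ separates $i$ and $j$ exactly when the minor $\det\Gamma_{\{i\}\cup C,\{j\}\cup C}$ vanishes. Single independencies and the Markov property can therefore be checked in polynomial time.

It follows that all the conditions above lie in $\Delta_2^p$. Polynomially many NP queries determine $\operatorname{sk}(P)$ and the permitted status of each v-configuration, and one more decides uniqueness. SMR and faithfulness each need only one query.

## 3 Theory and Construction

We describe computations in a form adapted to the search. A cell will be alive for as long as PC keeps the edge joining it to one fixed node.

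**Definition 3 (Program).** A *program* consists of a finite set $B$ of *cells* with positive integer weights $w_t$, an *output cell* $y$ of weight one, and a non-empty list of *rules*. Write $w(S)=\sum_{t\in S}w_t$. A rule $(u,T,\tau,\ell)$ has

- a *head* $u\in B$ and a set $T\subseteq B\setminus\{u\}$;
- an integer *target* $1\le\tau\le w(T)$;
- an integer *level* $2\le\ell\le|T|+1$.

Its *solutions* are the sets $S\subseteq T$ with $w(S)=\tau$. We require every solution to have $\ell-1$ elements. Weights and targets are written in binary.

**Definition 4 (Value).** Fix an ordering of $B$. Initially all cells are alive. At each level in turn, visit the cells in order. Kill the visited cell if it is the head of a rule of that level having a solution whose cells are all currently alive. The *value* is 1 if $y$ is alive at the end, and 0 otherwise.

**Example 1 (Reading a bit from the ordering).** Take cells $x,\bar x$ of weight one, with rules $(x,\{\bar x\},1,2)$ and $(\bar x,\{x\},1,2)$. The earlier cell is killed, after which the later one cannot be. Exactly one survives, and the ordering decides which. ◇

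**Theorem 1 (Simulation).** *Given a program with largest level $L$, one can compute in polynomial time a DAG $G$ of maximum degree at most $2L+6$ on a set $V\supseteq B$, and a non-singular Gaussian distribution $P$ with rational covariance matrix, such that:*

1. *$P$ is minimally Markovian to $G$, and exactly one v-configuration, a collider $o\to k\leftarrow y$, is ambiguous. The pair satisfies SMR, $\mathcal V_2$ and $\mathcal V\wedge U_{\mathcal V}$.*
2. *Reversing $y\to k$ gives a DAG $G^*$ whose colliders are all the other colliders of $G$.*
3. *For every ordering of $V$, PC returns $G$ if the program has value 0 under the induced ordering of $B$, and returns $G^*$ if it has value 1.*
4. *If no two rules have the same level, then item 3 also holds for PC-stable.*

The proof first builds a covariance matrix in which the minimal separators of $o$ and a cell $u$ correspond to the solutions of the rules with head $u$. It then realises this matrix as a margin of a DAG model, without creating new small minimal separators for these pairs.

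**Remark 1.** The cancellations need not be exact if the tests are not. Choose $\lambda>0$ below every non-zero absolute partial correlation of $P$, and accept independence below this threshold. The test results are then the same for all Gaussian distributions sufficiently near $P$. These include distributions faithful to $G$ (Spirtes et al., 2000), although $\lambda$ may be very small. ◇

## 4 Applications to Exact Correctness Conditions

### 4.1 An Exact Condition for PC-stable

For PC-stable, the conditions of Section 2.3 can be adapted by quantifying over fewer separators.

Let $H_0$ be complete. For an edge $ij$ of $H_\ell$, consider the separators of size $\ell$ contained in the $H_\ell$-neighbourhood of $i$ or in that of $j$. If there are none, keep the edge in $H_{\ell+1}$. Otherwise delete it, and call this family of separators $\mathcal S(i,j)$. The next statement follows readily from the order independence of these graphs, established by Colombo and Maathuis (2014).

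**Proposition 2 (Exact condition for PC-stable).** *PC-stable returns $G$ for every ordering if and only if $H_{n-1}=\operatorname{sk}(G)$ and, for every v-configuration $i\sim k\sim j$ and every $C\in\mathcal S(i,j)$,*
$$k\notin C\iff i\sim k\sim j\text{ is a collider in }G.$$

### 4.2 The Complexity of Correctness

The next theorem shows that Proposition 2 has the least possible complexity, and that PC itself lies higher in the hierarchy.

**Theorem 2 (Complexity of correctness).** *The input is a DAG $G$ and a rational positive definite matrix $\Gamma$, with $P=N(0,\Gamma)$. In the last column, inputs are restricted to those where $P$ is minimally Markovian to $G$ and $G$ has degree at most a fixed $d\ge16$.*

| Question | General inputs | Bounded degree |
|---|---|---|
| Does PC return $G$ for every ordering? | $\Pi_2^p$-complete | coNP-complete |
| Does PC return $G$ for some ordering? | $\Sigma_2^p$-complete | NP-complete |
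| Does PC return $G$ for a given ordering? | $\Delta_2^p$-complete | polynomial time |
| Does PC-stable return $G$ for every ordering? | $\Delta_2^p$-complete | polynomial time |

*Hardness is under deterministic polynomial-time many-one reductions, and holds for pairs satisfying item 1 of Theorem 1.*

**Remark 2.** In the framework of Teh et al. (2024a), pooling the outputs over all orderings makes PC correspond to the property $\mathcal A$ that some run returns $G$. This is the second row. On our instances every run returns $G$ or $G^*$, so their correctness condition $\mathcal A\wedge U_{\mathcal A}$ coincides there with the first row. ◇

**Corollary 1 (No exact condition of the existing kind).** *Suppose a condition in $\Delta_2^p$ is necessary and sufficient for PC to be correct for every ordering, on Gaussian pairs satisfying item 1 of Theorem 1. Then the polynomial hierarchy collapses to $\Delta_2^p$. The same holds with "some ordering" in place of "every ordering".*

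The number of ambiguous v-configurations here is the least possible. With none, every run on a minimally Markovian pair is correct, by Proposition 1.

**Corollary 2 (Random orderings).** *For every 3-CNF formula $\varphi$, one can compute in polynomial time a Gaussian pair as in Theorem 1, of degree at most 16, for which the proportion of orderings on which PC is incorrect equals the proportion of assignments satisfying $\varphi$. Computing this proportion is therefore #P-hard.*

## 5 Limits of Local Conditions

On minimally Markovian pairs, $\mathcal V_1$, $\mathcal V_2$, $\mathcal V_3$, $\mathcal V$ and their uniqueness conditions depend only on $G$ and the separators of pairs at distance two. One might hope to reach an exact condition by enlarging this distance and allowing an arbitrary function of the separators. This is impossible, without any complexity assumption.

**Definition 5 (Local condition).** A condition on minimally Markovian pairs $(P,G)$ is *$r$-local* if it is determined by $G$ and the separators of the pairs at distance at most $r$ in $G$.

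**Theorem 3 (Correctness is not local).** *For every $r\ge2$, there are a DAG $G$ with $4r+9$ nodes and maximum degree 7, and finitely supported distributions $P$ and $P'$, both minimally Markovian to $G$, such that:*

1. *$P$ and $P'$ have the same separators for all pairs but one, which is at distance $r+1$.*
2. *On $P$, both PC and PC-stable return $G$ for every ordering.*
3. *On $P'$, both return a DAG not equivalent to $G$ for every ordering.*

*Hence no $r$-local condition is exact for either algorithm. Both pairs satisfy $\mathcal V_1$ and violate $\mathcal V_2$.*

**Remark 3.** The pairs in Theorem 1 satisfy $\mathcal V_2$ and violate $\mathcal V_1$, and a program can have either constant value. Together with Theorem 3, this shows that neither property is necessary or sufficient for the algorithms of Definition 2. This does not contradict the result of Teh et al. (2024a), which concerns rules that inspect every separator. ◇

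## 6 Summary and Discussion

Exact correctness conditions are local when an orientation rule sees all separators of a v-configuration. If the rule sees only the recorded separator, locality is lost. An exact condition in $\Delta_2^p$ remains available when neighbourhoods are frozen during each level. For the original PC algorithm even this is impossible, unless the polynomial hierarchy collapses. The difficulty comes from the search, since in the hard instances both the sparsest permutation algorithm and Me-LoNS recover the true graph.

These are worst-case results, and they do not say how often PC fails on typical data. We have not optimised the degree bound 16. The distributions in Theorem 3 have deterministic relations, and we do not prove a Gaussian version of that theorem.

## Appendix: Proofs

**Proof of Proposition 1.** Neighbourhoods only shrink. If a proper subset of a recorded set were a separator, it would have been available at an earlier level, and the edge would have been deleted then. This proves item 1.

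For item 2, edges of $G$ have no separator and are never deleted. A non-adjacent pair is separated by the parents of its later node in a topological order. This set is always available and has size at most $d$. For an unambiguous v-configuration, every separator agrees with the one supplied by the Markov property about the middle node. ∎

**Proof of Proposition 2.** By induction, the graph at the start of level $\ell$ is $H_\ell$ for every ordering. So the set recorded for $i,j$ belongs to $\mathcal S(i,j)$.

Conversely, let $C\in\mathcal S(i,j)$ lie in the neighbourhood of $i$ at the relevant level. Order $i$ first, followed by the elements of $C$. Then $C$ is the first set tested for this pair at that level, and is recorded. ∎

To prove Theorem 1 we use three lemmas. They follow the usual approach of excluding unwanted independencies by generic parameters (Spirtes et al., 2000). The first makes this choice deterministic, although there are exponentially many minors.

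**Lemma 1 (Avoiding zeros).** *Let a square matrix $A(t)$ and functions $g_1(t),\dots,g_m(t)$ be given explicitly as rational functions over $\mathbb Q$, with no pole at $0$ and with all $g_i(0)>0$. In polynomial time one can find a rational $t_0$, not a pole, at which all $g_i$ are positive and every minor of $A$ that is not identically zero is non-zero.*

*Proof.* Multiply $A$ by a common denominator so that its entries are integer polynomials. Let $\Lambda\ge1$ bound the sum of the absolute coefficients of each entry. If $A$ has $s$ rows, then $s!\Lambda^s$ bounds the coefficients of every minor.

Choose an integer $K$, of polynomial bit length, that bounds this number, the coefficients of the common denominator, and those of integer numerators and denominators of the $g_i$. A non-zero integer polynomial with coefficients bounded by $K$ has no root in $(0,1/(K+2)]$, because its lowest-order term dominates the rest. Take $t_0=1/(K+2)$. ∎

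Fix a program, and put $M=L+1$. Add $M-1$ new cells of weight one. Add a *fallback rule* with head $y$, with these cells as its set $T$, with target $M-1$ and with level $M$. From now on $B$ includes the new cells.

Create a node $q_\rho$ for each rule $\rho$, and let $Q$ be the set of these nodes. The head of $q_\rho$ means the head of $\rho$. Let $k$ be the node of the fallback rule, let $o$ be a further node, and put
$$U=\{o\}\cup B\cup Q,\qquad W=|U|+w(B),\qquad \varepsilon=\frac1{10W^2},\qquad\gamma=\varepsilon^2 .$$

A *planted set* for a cell $u$ is a set $S\cup\{q_\rho\}$, where $\rho$ has head $u$ and $S$ is a solution of $\rho$. Its size is the level of $\rho$. Nodes of $Q$ have no planted sets. Encoding subset sums by vanishing minors is a known device (see Khachiyan, 1995). Here we must also control all other separators involving $o$.

**Lemma 2 (The margin).** *One can compute in polynomial time a rational positive definite matrix $\Sigma$ indexed by $U$ such that, under $N(0,\Sigma)$:*

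1. *Distinct cells are independent.*
2. *For $v\in B\cup Q$, every planted set for $v$ separates $o$ and $v$, and every separator of $o$ and $v$ contains a planted set for $v$.*
3. *Diagonal entries lie in $[1/W,1]$, and off-diagonal entries have absolute value at most $2\gamma$. Moreover,*
$$\Sigma_{oo}=\Sigma_{yy}=\Sigma_{kk}=1,\quad \Sigma_{oy}=\gamma^2,\quad\Sigma_{ky}=\gamma,\quad|\Sigma_{ko}-\gamma|\le\gamma^2,$$
*and $|\Sigma_{ku}|\le\gamma^2$ for $u\notin\{o,y,k\}$.*

*Proof.* Give $o$ and the nodes of $Q$ variance one. For each cell $t$, set $\Sigma_{tt}=1/w_t$ and $\Sigma_{ot}=\gamma^2$. For each rule $\rho=(u,T,\tau,\ell)$, take a parameter $\beta_\rho$ and set
$$\Sigma_{q_\rho u}=\gamma,\qquad\Sigma_{q_\rho t}=\beta_\rho\quad(t\in T),\qquad\Sigma_{oq_\rho}=\gamma+\gamma\beta_\rho\tau(\gamma-\beta_\rho).$$
Complete the matrix by symmetry and zeros. If all $|\beta_\rho|\le\varepsilon$, its off-diagonal entries are at most $\varepsilon$ in absolute value, so it is strictly diagonally dominant and positive definite. Item 1 always holds, and item 3 holds when all $|\beta_\rho|\le\gamma^2$.

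*Conditional covariances.* Let $D\subseteq Q$ consist of nodes whose parameters are zero, and let $m_t$ count its nodes with head $t$. Conditioning on $X_D$ leaves the cells mutually uncorrelated, and changes no covariance involving a node of $Q\setminus D$. For each cell $t$,
$$\operatorname{cov}(o,t\mid D)=\gamma^2(1-m_t),\qquad \operatorname{var}(t\mid D)=\frac1{w_t}-m_t\gamma^2=:\frac1{w'_t}.\tag{1}$$
Here $w_t\le w'_t\le(1+2W^2\gamma^2)w_t\le2w_t$.

Let $\rho=(u,T,\tau,\ell)$ be a rule with $m_u=0$, and write $q=q_\rho$. Let $C\subseteq U\setminus\{o,u\}$ satisfy $C\cap Q=D\cup\{q\}$, and put $S=C\cap T$. Given $C\setminus\{q\}$, the covariances of $u$ with $o$ and $q$ are still $\gamma^2$ and $\gamma$. The variance of $q$ is $1-\beta_\rho^2w'(S)$, and its covariance with $o$ is $\Sigma_{oq}-\gamma^2\beta_\rho\sum_{t\in S}(1-m_t)w'_t$. Conditioning also on $q$ gives
$$\operatorname{var}(q\mid C\setminus\{q\})\operatorname{cov}(o,u\mid C)=\gamma^2\Big[\beta_\rho^2\big(\tau-w'(S)\big)+\beta_\rho\gamma\Big(\sum_{t\in S}(1-m_t)w'_t-\tau\Big)\Big].\tag{2}$$
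For a planted set, $D=\varnothing$ and $w'(S)=\tau$. Thus planted sets are separators for all admissible parameter values.

*Other sets.* Let $C\subseteq U\setminus\{o,v\}$ contain no planted set for $v$. We show that $\operatorname{cov}(o,v\mid C)\ne0$ either at $\beta=0$ or at a point with one parameter equal to $\varepsilon$ and the rest zero.

- Suppose $v\in Q$ has head $u$. Take $\beta=0$ and $D=C\cap Q$. The covariance is $\gamma$ if $u\notin C$, and $\gamma-\gamma^3(1-m_u)w'_u$ otherwise. It is non-zero because $2W^2\gamma^2<1$.
- Suppose $v$ is a cell, and the number of nodes of $C\cap Q$ with head $v$ is not one. Take $\beta=0$ and $D=C\cap Q$. By (1), the covariance is $\gamma^2(1-m_v)\neq0$.
- Suppose $v$ is a cell, and $q_\rho$ is the only node of $C\cap Q$ with head $v$. Take $\beta_\rho=\varepsilon$ and all other parameters zero. The integer $\tau-w(S)$ is non-zero, since $C$ contains no planted set. The bracket in (2), divided by $\varepsilon^2$, differs from this integer by at most $2W^3\gamma^2+3W^2\varepsilon<1$.

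Interpolate these parameter points by a polynomial curve $\beta(t)$ with $\beta(0)=0$. None of the minors just considered vanishes identically on the curve. Apply Lemma 1 with the functions $\gamma^2\pm\beta_\rho(t)$. ∎

**Lemma 3 (The embedding).** *One can compute in polynomial time a DAG $G$ of maximum degree at most $2M+4$ on a set $V\supseteq U$, and a rational positive definite $\Gamma$, such that $P=N(0,\Gamma)$ satisfies:*

1. *$\Gamma_{UU}=\Sigma$, and $P$ is minimally Markovian to $G$.*
2. *If $C$ separates $u,v\in U$ and $|C|\le M$, then $C\cap U$ separates them.*
3. *$o\to k\leftarrow y$ is a v-configuration, and every other v-configuration is unambiguous.*
4. *The only child of $y$ is $k$, the node $k$ has no children, and $\operatorname{pa}(k)=\operatorname{pa}(y)\cup\{o,y\}$.*

*Proof. The graph.* Inside $U$, take only the edges $o\to k$ and $y\to k$. Add $M+1$ disjoint *layers*, each constructed as follows.

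- For every pair $\{u,v\}\subseteq U$ other than $\{y,k\}$, create three nodes with edges $b_{uv}\leftarrow h_{uv}\to b_{vu}$.
- For each $u$, join the nodes $b_{uv}$ into a directed path, called the *path of $u$*, and add an edge from its last node to $u$.
- Add two *cross edges*, from the last node of the path of $y$ to $k$, and from the last node of the path of $k$ to $y$.

Item 4 holds. The largest degree is that of $k$, namely $2(M+1)+2$.

*The parameters.* Consider linear Gaussian structural equations on $G$ with edge weights $\theta$, where $\theta_{ok}=\gamma$ and all layer nodes have noise variance one. Let $Z_u$ be the weighted sum of the layer parents of $u\in U$. Then
$$X_u=Z_u+e_u\quad(u\ne k),\qquad X_k=\gamma X_o+\theta_{yk}X_y+Z_k+e_k,$$
with independent noises $e_u$. Define their variances $\omega_u$ by requiring $\operatorname{var}(X_u)=\Sigma_{uu}$. We ensure positivity below. The margin on $U$ is $\Sigma$ provided that
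$$\begin{aligned}\operatorname{cov}(Z_u,Z_v)&=\Sigma_{uv}&&(u,v\ne k,\ u\ne v),\\ \operatorname{cov}(Z_k,Z_u)+\gamma\Sigma_{ou}+\theta_{yk}\Sigma_{yu}&=\Sigma_{ku}&&(u\ne k).\end{aligned}\tag{3}$$

Call $y\to k$ *adjustable*. For each $h_{uv}$, also call one outgoing edge adjustable, choosing one that does not enter the path of $y$ or of $k$. Let $z$ be the vector of adjustable weights.

The variables $Z_y$ and $Z_k$ do not depend on $z$. For any other pair, $\operatorname{cov}(Z_u,Z_v)$ is a sum over common ancestors $h$, and each term has exactly one adjustable factor. Thus (3) is a linear system $Az=c$, where $A$ and $c$ are polynomials in the other weights.

*Test points.* Take an edge of $G$, or a v-configuration other than $o\to k\leftarrow y$. Let $F$ be the set of its edges with an end in a layer. It meets at most two layers. For every layer $r$ that it does not meet, define a point $\theta^{r,F}$ as follows.

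- Edges of $F$ have weight $\mu=\gamma^2$. All other edges meeting a layer other than $r$ have weight zero.
- In layer $r$, the edge from the path of $u$ to $u$ has weight $\varepsilon$ if $u\ne k$, and $\varepsilon^3$ if $u=k$. Cross edges have weight zero, and the remaining non-adjustable edges have weight one.
- Set $\theta_{yk}=\gamma-\gamma^3$, and choose the adjustable weights of layer $r$ to solve (3).

The edges of $F$ create no covariance between distinct variables $Z_u$. The only two-edge path that could do so is $y\leftarrow p\to k$, which is not a v-configuration. Hence the equation for $\{y,k\}$ holds. Each other equation contains its own adjustable weight from layer $r$, with coefficient $\gamma^2$ if the pair contains $k$ and $\gamma$ otherwise.

These weights, together with $\theta_{yk}$, give a non-singular triangular submatrix of $A$. So $A$ has full row rank at every test point. By item 3 of Lemma 2, the solved weights have absolute value at most 5. The last node of each path in layer $r$ therefore has variance at most $26W$, and
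$$\operatorname{var}(Z_u)\le27W\gamma\le\frac1{4W}\quad(u\ne k),\qquad\operatorname{var}(Z_k)\le27W\gamma^3\le\frac{\gamma^2}{16}.\tag{4}$$
In particular, $\omega_u\ge\frac34\Sigma_{uu}$ for every $u\in U$, so each test point defines a non-singular Gaussian distribution.

*Choice of $\Gamma$.* There are polynomially many test points, including $\theta^{r,\varnothing}$ for every $r$. Interpolate them by a polynomial curve, with one of them at $t=0$. Along the curve, replace $z$ by
$$z+A^{\mathsf T}(AA^{\mathsf T})^{-1}(c-Az).$$
The resulting rational curve satisfies (3) identically and still passes through every test point. It and its covariance matrix $\Gamma(t)$ can be computed in polynomial time by linear algebra over $\mathbb Q(t)$.

Apply Lemma 1 with the functions $\omega_u(t)$, and put $\Gamma=\Gamma(t_0)$. Then $P$ is non-singular, is Markovian to $G$, and has margin $\Sigma$. **Every conditional dependence present at a test point is present in $P$.**

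*Item 2.* A set $C$ with $|C|\le M$ misses some layer $r$. At $\theta^{r,\varnothing}$, the nodes of $C\setminus U$ are independent of all other nodes. So if $C\cap U$ does not separate $u$ and $v$ under $\Sigma$, then $C$ does not separate them under $P$.

*Items 1 and 3.* We must show that the ends of an edge are dependent given every $C$. For each remaining v-configuration, we must show that its ends are dependent whenever $C$ contains the middle node of a collider or omits that of a non-collider. In each case we use a test point belonging to that edge or v-configuration. Below, $p$ and $p'$ denote layer nodes.

(a) *No node lies in $U$.* The two or three nodes are independent of all others, and their edges have non-zero weights. The required dependence is immediate.

(b) *The edge $u\to k$, where $\{u,u'\}=\{o,y\}$.* We have
$$\operatorname{cov}(u,k\mid C)=\theta_{uk}\operatorname{var}(u\mid C)+\theta_{u'k}\operatorname{cov}(u,u'\mid C)+\operatorname{cov}(X_u,Z_k\mid C).$$
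Here $\operatorname{var}(u\mid C)\ge\omega_u\ge3/4$. The second covariance is zero if $u'\in C$, and otherwise equals $\operatorname{cov}(Z_u,Z_{u'}\mid C)$. By (4) and Cauchy–Schwarz, the sum is at least $\frac34(\gamma-\gamma^3)-\frac\gamma4-\frac\gamma4>0$. This holds at every test point.

(c) *The edge $p\to u$, or the non-collider $p\to p'\to u$, with $u\in U$.* Let $\nu\ne0$ be the product of the weights on this path. Unless $u\in\{o,y\}$ and $k\in C$, the variable $X_p$ is independent of $X_C$, and the covariance is $\nu$. In the remaining case, with $C'=C\setminus\{k\}$, it is
$$\nu\left(1-\theta_{uk}\frac{\operatorname{cov}(u,k\mid C')}{\operatorname{var}(k\mid C')}\right).$$
The fraction has absolute value at most $4/3$, so this is non-zero.

(d) *The non-collider $p\to o\to k$.* Here $X_p$ is independent of $X_C$, and the covariance is $\mu\gamma$.

(e) *The collider $p\to u\leftarrow p'$, with $u\in U$.* If $u\in\{o,y\}$ and $k\in C$, replace the conditioning variable $X_k$ by $X_k-\theta_{uk}X_u$. This changes nothing, since $u\in C$. The vector $Y$ of conditioning variables other than $X_u$ is now independent of $(X_p,X_{p'})$. The covariance is $-\mu^2/\operatorname{var}(X_u\mid Y)\neq0$.

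(f) *The collider $p\to k\leftarrow o$.* With $C'=C\setminus\{k\}$, the covariance is $-\mu\operatorname{cov}(o,k\mid C')/\operatorname{var}(k\mid C')$. This is non-zero by (b).

These cases are exhaustive, because item 4 makes $o\to k\leftarrow y$ the only v-configuration using the edge $y\to k$. ∎

**Proof of Theorem 1.** Take $G$ and $P$ from Lemma 3, and note that $2M+4=2L+6$. Item 2 follows from item 4 of that lemma.

*Item 1.* The planted set of the fallback rule separates $o$ and $y$ and contains $k$. So the exceptional collider is ambiguous. All non-colliders are unambiguous, which with the Markov property gives $\mathcal V_2$ and $\mathcal V$.

Consider a DAG that either satisfies $\mathcal V$ or is Markovian with no more edges than $G$. It has skeleton $\operatorname{sk}(P)$ and agrees with $G$ at every unambiguous v-configuration. Hence it is equivalent to $G$ or $G^*$.

The set $D=\operatorname{pa}_G(y)$ separates $o$ and $y$. Since the edges $o\to k$ and $y\to k$ have no separators,
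$$\operatorname{cov}(o,y\mid D\cup\{k\})=-\frac{\operatorname{cov}(o,k\mid D)\operatorname{cov}(y,k\mid D)}{\operatorname{var}(k\mid D)}\ne0.$$
Thus $G^*$ satisfies neither the Markov property nor $\mathcal V$. This gives SMR and $U_{\mathcal V}$.

*Item 3.* By Proposition 1, every run returns $G$ or $G^*$. It returns $G^*$ exactly when the set recorded for $o,y$ contains $k$.

A set recorded for $o$ and $v\in U$ at a level at most $M$ is a minimal separator. By Lemma 3 it lies in $U$, and by Lemma 2 it is therefore planted. In particular, the edges from $o$ to $Q$ and to the added cells survive through level $M$.

All edges between cells are deleted at level 0. Every planted set for a cell $u$ contains another cell, so the edge between $o$ and $u$ cannot be deleted on a visit to $(u,o)$ at these levels. On a visit to $(o,u)$, it is deleted exactly when a rule of the current level with head $u$ has a solution contained in $N(o)$. The pairs $(o,u)$ are visited in the order of $u$. By induction, through level $L$ the living cells are exactly the cells adjacent to $o$.

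If the program kills $y$, the recorded set belongs to an original rule and omits $k$. Otherwise, the edge between $o$ and $y$ is deleted at level $M$. The only planted set of that size is the one for the fallback rule, which contains $k$.

*Item 4.* If the rules have distinct levels, at most one cell dies at each level. Freezing $N(o)$ then changes nothing in this argument. ∎

**Proof of Theorem 2.** *Upper bounds.* A run makes $O(n^3)$ visits. At each, the first available separator can be found by prefix search with an NP oracle. So the question for a given ordering is in $\Delta_2^p$. Quantifying over orderings gives $\Sigma_2^p$ and $\Pi_2^p$.

For PC-stable, compute the graphs $H_\ell$ with the oracle, and then ask whether some set violates Proposition 2. For the last column, only levels at most $d$ matter, by Proposition 1. The oracle can then be replaced by enumeration.

*Building programs.* Interpret a living cell as true. We use three operations, each of polynomial size.

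**Padding.** To raise the level of $(u,T,\tau,\ell)$ by $s$, add to $T$ a total of $s$ new cells, each of weight $w(T)+1$, and add their total weight to $\tau$. These cells are heads of no rule, so they stay alive. Every solution must contain all of them. In the next two operations, each new rule is padded to a level above all earlier ones.

**Negation.** For an existing cell $t$, add a cell $u$ of any desired weight and the rule $(u,\{t\},w_t,2)$. Then $u$ ends alive exactly when $t$ does not.

**Satisfiability.** Suppose cells representing $\xi_1,\dots,\xi_m$ have been constructed, and let $\psi(\xi,\eta)$ be a 3-CNF formula. We use the textbook reduction to subset sum. Weights are decimal numbers with one digit for each variable, and a count digit and a selector digit for each clause.

- A new cell for each literal has a 1 in the digit of its variable and in the count digit of each clause containing it.
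- Each clause has three new cells, with a 1 in its selector digit and with 0, 1 and 2, respectively, in its count digit.
- The target has a 1 in each variable and selector digit, and a 3 in each count digit.

There are no carries. A solution takes one literal for each variable and one cell for each clause, so all solutions have the same size. They correspond exactly to the satisfying assignments of $\psi$.

Make the literal cell of $\neg\xi_i$ the negation of the cell representing $\xi_i$, and make the literal cell of $\xi_i$ the negation of that one. The other new cells stay alive. A rule on these cells, with the stated target and a new head, leaves its head alive exactly when no $\eta$ satisfies $\psi(\xi,\eta)$.

*Bounded degree.* Let $\varphi(\xi)$ be a 3-CNF formula. Use Example 1 for each variable. The ordering then determines an assignment $\xi$, and every assignment occurs.

For each clause, add a rule with head $y$ whose set $T$ consists of the cells of its negated literals, with target $|T|$. Pad it to level 4. The value of the program is $\varphi(\xi)$. By Theorem 1, every run is correct exactly when $\varphi$ is unsatisfiable.

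Negate the output by a rule of level 5. Now some run is correct exactly when $\varphi$ is satisfiable. In both cases $L\le5$, so the degree is at most 16.

*Every ordering and some ordering.* Deciding $\forall\xi\,\exists\eta\,\psi(\xi,\eta)$ for 3-CNF formulas is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Read $\xi$ from the ordering, apply the satisfiability operation, and use its head as output. Every run is correct exactly when the sentence is true. After negating the output, some run is correct exactly when the sentence is false.

*A given ordering and PC-stable.* It is $\Delta_2^p$-complete to decide whether a Boolean formula has a lexicographically largest satisfying assignment whose last bit is 1 (Krentel, 1988). For $i=1,\dots,m$, let $\xi_i$ indicate whether some satisfying assignment begins with $(\xi_1,\dots,\xi_{i-1},1)$. The answer is $\xi_m$.

With auxiliary variables, each of these questions has the form $\exists\eta\,\psi_i(\xi_1,\dots,\xi_{i-1},\eta)$ for a 3-CNF formula $\psi_i$. Compute the bits in turn by satisfiability and negation, and output the negation of $\xi_m$. The rules have distinct levels, and the value does not depend on the ordering. By Theorem 1, every run of either algorithm is correct if $\xi_m=1$ and incorrect otherwise. ∎

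**Proof of Corollaries 1 and 2.** A condition as in Corollary 1 would place $\Pi_2^p$, or $\Sigma_2^p$, inside $\Delta_2^p$. Since $\Delta_2^p$ is closed under complement, the hierarchy would collapse to it.

For Corollary 2, use the first bounded-degree program above. A uniformly random ordering gives independent uniform bits $\xi_i$, and PC is incorrect exactly when $\varphi(\xi)=1$. Counting the satisfying assignments of a 3-CNF formula is #P-hard (Valiant, 1979). ∎

**Proof of Theorem 3.** Let $G$ consist of:

- the three paths $o\to k\to y$, $o\to e_1\to d_1\to y$ and $o\to e_2\to d_2\to y$, denoted $\pi_1,\pi_2,\pi_3$;
- the edges $d_1\to k$ and $d_2\to k$;
- the path $z\to b_1\to\dots\to b_r\to q\leftarrow o$;
- three directed paths $\sigma_1,\sigma_2,\sigma_3$ from $z$ to $o$, each with $r$ new interior nodes.

There are $4r+9$ nodes, the maximum degree is 7, and $o$ and $z$ are at distance $r+1$. Reversing $k\to y$ gives a DAG $G^*$ whose only change in colliders is the addition of $o\to k\leftarrow y$. Write $R=\{z,b_1,\dots,b_r\}$.

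Each variable is a vector of bits. Build $P$ from the following independent components, using fair bits and addition modulo two.

1. For each edge, its ends share a bit.
2. For each non-collider other than $o\to k\to y$, its three nodes share a bit.
3. For each collider, its ends hold independent bits and its middle node holds their sum.
4. For $j=1,2,3$, the nodes of $\pi_j$ share a bit $\alpha_j$, the nodes of $R$ share an independent bit $\alpha'_j$, and $q$ holds $\alpha_j+\alpha'_j$.
5. For $j=1,2,3$, the nodes of $\sigma_j$ other than $o$ share a bit, and those other than $z$ share another.

To obtain $P'$, add for each $j$ a bit shared by all nodes of $\sigma_j$.

Each component is generated by structural equations along $G$, so both distributions are Markovian. Conditional mutual information is additive over independent components. Thus a set is a separator exactly when it is one in every component. A bit shared by a set $A$ makes $i$ and $j$ dependent given $C$ exactly when $i,j\in A$ and $C\cap A=\varnothing$.

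Components 1–3 make both distributions minimally Markovian, and make every v-configuration except $o\to k\to y$ unambiguous. Any dependence created by the additional bits of $P'$ is already created by component 5, unless the pair is $\{o,z\}$. This proves item 1.

Only component 4 involves both $o$ and $y$. Hence $C$ separates them exactly when

- $C$ meets the interior of each $\pi_j$, in which case it contains $k$ and has at least three elements; or
- $C$ contains $q$ and a node of $R$.

So the exceptional non-collider is ambiguous. It follows that $\mathcal V_1$ holds and $\mathcal V_2$ fails.

Under $P$, each of $o$ and $y$ is marginally independent of each node of $R$. The corresponding edges are deleted at level 0, so no separator of the second kind is available afterwards. The set recorded for $o,y$ contains $k$, and every run returns $G$.

Under $P'$, a separator of $o$ and $z$ must meet the interiors of all three paths $\sigma_j$. The edge between them therefore survives through level 2, when $\{q,z\}$ is available to separate $o$ and $y$. No separator of $o$ and $y$ of size at most two contains $k$, so every run returns $G^*$. ∎
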